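# Limits of Two-Parent Search: The Binary Unbiased Complexity of LeadingOnes Is Θ(n log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many derivative-free learners build each new hypothesis from at most two old ones, treating all coordinates and both bit values alike. The standard test of this restriction on sequentially revealed targets is LeadingOnes, whose two-parent query complexity has been known to lie between $\Omega(n\log\log n)$ and $O(n\log n)$. We prove that it is $\Theta(n\log n)$. The lower bound holds with high probability for arbitrary unbiased operators and unlimited memory, even when the learner is told every target coordinate it has reached. The proof shows that a query supplies only a constant amount of useful selection on average, and that keeping up with the target requires selection across many time scales.

**Keywords:** Query Learning · Black-Box Complexity · Unbiased Search · Recombination.

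## 1 Introduction

A learner must find a hidden binary vector whose coordinates are checked in a hidden order. After each guess, it learns how many checks passed before the first failure. This exact learning problem is called LeadingOnes, and an unrestricted learner needs $\Theta(n\log\log n)$ queries for it [1].

Genetic algorithms cannot write down arbitrary guesses. They mutate and recombine earlier ones. The unbiased model of Lehre and Witt [12] captures this restriction and classifies algorithms by *arity*, the number of parents of a query. At arity one, LeadingOnes takes $\Theta(n^2)$ queries [12]. At arity two, which covers mutation and uniform crossover, $O(n\log n)$ queries suffice [4]. The best published lower bound at arity two that we know of is the one inherited from unrestricted learners [7].

We close this gap by proving a lower bound of $\Omega(n\log n)$. The obstacle is that correcting known coordinates disturbs the coordinates not yet reached. The ancestry of a successful query can absorb only a bounded total disturbance, so at most time scales its corrections must be very selective. We show that this selectivity costs $\Omega(\log n)$ queries per coordinate, however the work is distributed.

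## 2 Distinctions from Prior Work

Doerr and Winzen [5] gave an $O(n\log n/\log\log n)$ algorithm of arity three and asked whether its advantage over arity two is real. In their work on OneMax, they also observed that existing lower-bound methods seem to fail beyond arity one [6]. The bound of Afshani et al. [1] limits what a learner can know. Ours limits what it can construct from two parents, and it determines the exact order of the complexity.

Several ingredients are classical. The disturbance of unselected coordinates is known as hitchhiking, and Mitchell, Holland and Forrest [13] studied it in genetic algorithms. We use the operator normal form in [3], Maurey's sampling argument [15], and Ville's inequality [16] combined with an Occam-style union bound [2]. We also borrow ancestral random walks from the voter model [10], geometric epochs from Fredman and Saks [8], and a cumulative-sum recursion from Page [14]. The new steps are Theorems 1 and 2, which make the costs of different time scales add, and the reduction in Theorem 3.

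## 3 Background

### 3.1 LeadingOnes

For $z\in\{-1,1\}^n$ and a permutation $\pi$ of $[n]$, the *fitness* of $x\in\{-1,1\}^n$ is
$$\mathrm{LO}_{z,\pi}(x)=\max\{i\in\{0,\dots,n\}: x(\pi(j))=z(\pi(j))\text{ for all }j\le i\}.$$
The *runtime* of an algorithm is the number of queries until it queries $z$. The *complexity* for a class of algorithms is the infimum, over the class, of the worst-case expected runtime.

### 3.2 Unbiased Search

A binary unbiased algorithm first queries a uniform point $x_1$. It draws each later query $x_t$ by applying a randomized operator to two earlier queries, possibly equal. It chooses the parents and the operator from the fitness values seen so far. The operator must be equivariant under coordinate permutations and sign changes.

Every such operator has the following form [3, Theorem 1]. It splits the coordinates into those where the parents agree and those where they differ. It chooses a count for each part, possibly at random. It then flips, in the first parent, independent uniform subsets of those sizes. We call the parents and the two counts the *plan* of the step.

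### 3.3 Informed Algorithms

We prove the lower bound for a larger class. An *informed* binary algorithm may choose each plan after seeing all earlier queries in full, together with $\pi(i)$ and $z(\pi(i))$ for every $i$ up to one more than its best fitness. This information determines all earlier fitness values.

Throughout, $(z,\pi)$ is uniform, $n$ is large, and logarithms are natural. The symbol $\lesssim$ hides absolute constants, and $\log_+x=\max(0,\log x)$. In the analysis, we multiply all points coordinatewise by $z$, so that a correct coordinate equals $1$.

## 4 Preliminaries

### 4.1 Forecasts

The *history* at step $t$ consists of $(z,\pi)$, everything that happened before step $t$, and the plan of step $t$. Write $\mathbb E_t$ for expectation given this history, and put
$$m_t=\mathbb E_t x_t,\qquad g_t=x_t-m_t,\qquad \sigma_t(j)^2=\mathbb E_t\,g_t(j)^2,\qquad \sigma_t^2=\sum_j\sigma_t(j)^2 .$$
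With two parents, the mean is linear in the parents (Lemma 1):
$$m_t=\sum_{v<t}\alpha_{t,v}x_v,\qquad \sum_v|\alpha_{t,v}|\le 1. \tag{1}$$

A *combination* is a formal linear combination of queries. Its *weight* is the sum of the absolute values of its coefficients.

Starting from $x_s$, replace $x_t$ by the expression (1) for $t=s,s-1,\dots,\tau+1$. The result is the *forecast* of $x_s$ at time $\tau$,
$$p^s_\tau=\sum_{v\le\tau}q^s_\tau(v)\,x_v .$$
It has weight at most one, and it equals $x_s$ when $\tau\ge s$. The *loadings* $c^s_t=q^s_t(t)$ satisfy
$$p^s_t-p^s_{t-1}=c^s_tg_t .$$
Forecasts and loadings extend linearly to combinations. They depend on later plans, so forecasts need not be martingales. This dependence is how selection enters.

### 4.2 Stages, Batches and Periods

Set
$$\gamma=10^{-4},\quad B=2\lceil\log^4n\rceil,\quad k=\Big\lfloor\frac{\gamma\log n}{\log B}\Big\rfloor,\quad L=B^k,\quad w=\lfloor n^{0.9}/L\rfloor,\quad a=Lw .$$
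Fix an integer $f\ge0$ with $f+2a\le n/2$. For $0\le\ell\le2L$, let $\tau_\ell$ be the first time that the fitness is at least $f+\ell w$.

The *stage* is the time interval $(\tau_0,\tau_{2L}]$. Its length is $T$, and we write $T'=T+a(k+1)$. The stage is *short* if $\tau_{2L}\le n^2$ and $T\le a\log n$.

For $0\le\ell<L$, the *batch* $J_\ell$ is the set of coordinates $\pi(f+\ell w+1),\dots,\pi(f+\ell w+w)$. Its *periods* are
$$\Pi_{\ell,0}=(\tau_\ell,\tau_{\ell+1}],\qquad \Pi_{\ell,i}=(\tau_{\ell+B^{i-1}},\tau_{\ell+B^i}]\quad(1\le i\le k).$$
We call a pair $(\ell,i)$ a *block*. Each pair consisting of a coordinate and a time belongs to at most one block.

### 4.3 Scores

Fix a block $(\ell,i)$ with period $(\tau^-,\tau^+]$. Introduce a dummy index $0$, with $x_0=p^0_\tau=\mathbf 1$ and zero loadings. A *score* on the block is a process
$$V_\tau(j)=\sum_{v=0}^{\tau^-}\sum_{s=0}^{\tau_{2L}}A_{v,s}\,x_v(j)\,p^s_\tau(j)\qquad(j\in J_\ell,\ \tau^-\le\tau\le\tau^+)$$
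whose weight $\sum|A_{v,s}|$ is at most $n^\gamma$. Its increments are $\theta_t(j)g_t(j)$, with *slopes* $\theta_t(j)=\sum A_{v,s}x_v(j)c^s_t$. Its *energy* is
$$\mathcal E(V)=\sum_{t\in\Pi_{\ell,i}}\sum_{j\in J_\ell}\theta_t(j)^2\sigma_t(j)^2 .$$
The score is *safe* if, at every step and coordinate, both hypothetical values $V_{t-1}(j)+\theta_t(j)(\pm1-m_t(j))$ are nonnegative. Let $E_{\ell,i}=\max_s\mathcal E(p^s)$ be the largest energy of a single forecast on the block.

## 5 Theoretical Results

Our first result says that the loadings of many queries can be described, approximately, by one number per step.

**Theorem 1 (Alignment of Ancestries).** *Let $s_1,\dots,s_R$ be query indices with $R\le n$, let $c_t=(c^{s_1}_t,\dots,c^{s_R}_t)$, and let $1/n\le\mu\le1$. There are vectors $\psi_t$ in the Euclidean unit ball such that*
$$\big\|c_t-\|c_t\|\psi_t\big\|^2\le2\mu\|c_t\|\qquad\text{for all }t,$$
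*and $\psi_t=\sum_v\alpha_{t,v}\psi_v$ at all but at most $2R/\mu$ steps. At the exceptional steps, the entries of $\psi_t$ are multiples of $n^{-3}$.*

A query thus inherits from its parents the proportions in which it serves its descendants. This limits how often one lucky outcome can be reused.

**Theorem 2 (Selection Budget).** *With probability $1-O(1/n)$, the following holds if the stage is short. For every choice of one score per block, even a choice made after the run:*

*(a) If the scores are safe, then*
$$\sum_{\ell,i}\sum_{j\in J_\ell}\log_+\frac{1+V_{\tau^+}(j)}{1+V_{\tau^-}(j)}\lesssim T'.$$

*(b) The forecast energies satisfy $\sum_{\ell,i}E_{\ell,i}\lesssim T'$.*

*(c) If $1\le\lambda\le n^\gamma$ and all slopes are at most $1/\lambda$ in absolute value, then*
$$\sum_{\ell,i}\sum_{j\in J_\ell}|V_{\tau^+}(j)-V_{\tau^-}(j)|\lesssim\frac{T'}{\lambda}+\lambda\sum_{\ell,i}\mathcal E(V).$$

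A step may lie in periods of all $k+1$ scales, yet it is counted only once in these bounds. We next construct scores that every short stage would have to increase substantially.

**Theorem 3 (Cost of a Stage).** *There is an absolute constant $c>0$ such that every informed binary algorithm satisfies, for every stage,*
$$\Pr\big(\tau_{2L}\le n^2\text{ and }T\le c\,a\log n\big)=O(1/n).$$

The population present at the start of the stage is unrestricted apart from its polynomial size. The bound can therefore be summed over stages.

**Theorem 4 (Binary Complexity of LeadingOnes).** *There is an absolute constant $c'>0$ such that, on a uniform instance, every informed binary algorithm has runtime at least $c'n\log n$ with probability $1-O(n^{-0.9})$. Consequently, the binary unbiased black-box complexity of LeadingOnes is $\Theta(n\log n)$.*

## 6 Examples and Applications

### 6.1 An Optimal Algorithm

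The following version of the algorithm in [4] matches the lower bound. Maintain points $x,y$ that are correct on $\pi(1),\dots,\pi(i)$ and opposite everywhere else. Initially $i=0$ and $y=-x$. Name the points so that $y$ has fitness $i$, and set $y'=x$.

Flip in $y$ a random half, rounded down, of the coordinates where $y$ and $y'$ differ. If the result has fitness above $i$, make it the new $y'$. Each attempt succeeds with probability at least $1/3$. After $O(\log n)$ expected queries, $y'$ differs from $y$ only at $\pi(i+1)$. Replace $y$ by $y'$ and increase $i$.

This algorithm pays for all its precision at once. One might instead keep a hierarchy of populations and repair each one coarsely at its own time scale. Theorem 4 shows that this can save at most a constant factor.

### 6.2 The Price of Two Parents

Together with [1], Theorem 4 shows that the two-parent restriction costs a factor of $\Theta(\log n/\log\log n)$ on LeadingOnes. Together with [5], it shows that a third parent gives a real advantage. With three parents, the coordinatewise product is an unbiased operator and (1) fails.

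The informed model also describes continual learning with binary parameters, where each new task fixes one more parameter and all earlier tasks are remembered. Even with this perfect memory, a learner limited to unbiased mutation and pairwise merging needs $\Theta(\log n)$ operations per task on average.

## 7 Conclusion

Two-parent unbiased search needs $\Theta(n\log n)$ queries on LeadingOnes, so the known binary-search strategy is optimal up to a constant factor. The constant in our lower bound is very small, and the leading constant remains open. Theorem 2 uses little about the objective beyond the division into blocks, so it may help with other targets that are revealed gradually.

## Appendix: Proofs

### A.1 Basic Estimates

**Lemma 1.** *Equation (1) holds. Moreover, $\|g_t\|^2=\sigma_t^2$, and this number is either zero or at least one. For nonnegative functions $f_j$ determined by the history,*
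$$\mathbb E_t\prod_jf_j(x_t(j))\le\prod_j\big(\mathbb E_tf_j(x_t(j))^2\big)^{1/2}. \tag{2}$$
*For an absolute constant $C_0$ and every $|y|\le3$, the variable*
$$\exp\big(y\,g_t(j)-C_0y^2\sigma_t(j)^2\big) \tag{3}$$
*has conditional second moment at most one.*

*Proof.* Let the parents be $x,x'$. Let the flipped fractions in the agreement and disagreement sets be $(1-\lambda)/2$ and $(1-\lambda')/2$, taking the parameter to be zero for an empty set. Then
$$m_t=\lambda\frac{x+x'}2+\lambda'\frac{x-x'}2,$$
which has weight at most $\max(|\lambda|,|\lambda'|)\le1$. A set of size $h$ with $r$ flips contributes $4r(h-r)/h$ to both $\|g_t\|^2$ and $\sigma_t^2$. This contribution is zero or at least two. For $t=1$, we have $m_1=0$ and independent coordinates.

The indicators of independent uniform subsets of disjoint sets are negatively associated [11]. Hence the mean of a product of nonnegative functions of distinct indicators is at most the product of their means, provided all are nondecreasing or all are nonincreasing. Each $f_j$ is monotone in its flip indicator. Separating the two directions and applying Cauchy–Schwarz gives (2).

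The claim about (3) follows from $e^u\le1+u+Cu^2$ for $|u|\le12$. ∎

**Lemma 2.** *Let $\delta=n^{-0.04}$. With probability $1-O(1/n)$, if the stage is short, then for all $1\le s\le\tau_{2L}$ and $\ell<L$,*
$$\sum_{t>\tau_0}(c^s_t)^2\sigma_t^2\le2n, \tag{4}$$
$$\Big|\frac1w\sum_{j\in J_\ell}p^s_{\tau_\ell}(j)\Big|\le\delta, \tag{5}$$
$$\frac1w\sum_{j\in J_\ell}\big(1-p^s_{\tau_\ell}(j)^2\big)\le\frac2n\sum_{t>\tau_\ell}(c^s_t)^2\sigma_t^2+\delta. \tag{6}$$
*In addition, for every step $t$ of the stage and every union $J$ of consecutive batches,*
$$\Big|\sum_{j\in J}g_t(j)\Big|\lesssim\Big(\log n\sum_{j\in J}\sigma_t(j)^2\Big)^{1/2}+\log n. \tag{7}$$

*Proof.* Let $y\in[-1,1]^n$ be determined by the history. By (2), (3) and Chernoff's method, except with probability $n^{-10}$,
$$|\langle y,g_t\rangle|\lesssim\Big(\log n\sum_jy(j)^2\sigma_t(j)^2\Big)^{1/2}+\log n.$$
Apply this, for all $t\le n^2$, to the indicators of the sets $J$ and to all earlier queries. We obtain (7), and also $|\langle p^s_{t-1},g_t\rangle|\lesssim\sigma_t\log n$ for every $s$.

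For $\tau\ge\tau_0$,
$$n-\|p^s_\tau\|^2=\sum_{t>\tau}(c^s_t)^2\sigma_t^2+2\sum_{t>\tau}c^s_t\langle p^s_{t-1},g_t\rangle .$$
If $E$ denotes the left side of (4), the last term is $O(\sqrt{TE}\log n)$. Taking $\tau=\tau_0$ and using $T\log^2n=o(n)$ proves (4). The last term is therefore $o(\delta n)$ for every $\tau\ge\tau_0$.

The time $\tau_\ell$ and the queries up to it are generated using only the first $f+\ell w$ entries of $\pi$ and their target signs. Given all of these, $J_\ell$ is a uniform $w$-subset of at least $n/2$ remaining coordinates, with independent uniform target signs.

Apply Hoeffding's inequality, which also holds without replacement [9]. Except with superpolynomially small probability, the following holds for all $v,v'\le\tau_\ell\le n^2$. The average of $x_v$ over $J_\ell$ is within $n^{-0.4}$ of zero, and the average of $x_vx_{v'}$ over $J_\ell$ is within $n^{-0.4}$ of its average over the remaining coordinates.

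Both statements extend to combinations of weight at most one. The first gives (5). The second gives (6), because the average of a nonnegative function over the remaining coordinates is at most twice its average over $[n]$. ∎

A *decoder* is a fixed rule that receives a finite binary string, called *advice*. At each step of the stage, it uses the advice and the history to choose nonnegative factors $f_{t,j}(x_t(j))$ with conditional second moments at most one. If the advice is malformed, it uses the factor one from then on.

**Lemma 3.** *For each decoder, with probability at least $1-1/n$, every advice string, of any length $\mathsf b$, satisfies $\sum_{t,j}\log f_{t,j}\le2\mathsf b+\log(2n)$ at all times.*

*Proof.* For fixed advice, (2) makes the product of the factors a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $2n\cdot4^{\mathsf b}$ with probability at most $4^{-\mathsf b}/(2n)$. Sum over all strings. ∎

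The advice may thus be chosen after the run. We use only a constant number of decoders, and from now on we work on the events of Lemmas 2 and 3.

**Lemma 4.** *Suppose a fixed rule computes vectors $\phi_t$ from the history and $\mathsf b$ bits of advice. For all real numbers $\beta_t$ with $|\beta_t\phi_t(j)|\le2$, summing over the stage,*
$$\sum_t\beta_t\langle\phi_t,g_t\rangle\lesssim T+\mathsf b+\log n+\sum_{t,j}\beta_t^2\phi_t(j)^2\sigma_t(j)^2 .$$

*Proof.* Ignore steps with $\phi_t=0$. Put $v_t=\sum_j\phi_t(j)^2\sigma_t(j)^2$ and $d_t=1/\max(\|\phi_t\|_\infty,\sqrt{v_t})$. Round $\beta_t$ to an adjacent multiple $\hat\beta_t$ of $d_t$, in a direction that does not decrease its product with $\langle\phi_t,g_t\rangle$.

The integer $\hat\beta_t/d_t$ has absolute value $O(1+\beta_t^2v_t)$. Append these integers to the advice in signed unary. Since $|\hat\beta_t\phi_t(j)|\le3$, a decoder can use the factors (3) with $y=\hat\beta_t\phi_t(j)$. Now apply Lemma 3 and $\hat\beta_t^2v_t\le2\beta_t^2v_t+2$. ∎

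### A.2 Theorem 1 (Alignment of Ancestries)

*Proof.* Proceed forward in time, and put $\psi_t^\circ=\sum_v\alpha_{t,v}\psi_v$. By (1), this vector lies in the unit ball.

If $\|c_t\|-\langle c_t,\psi_t^\circ\rangle\le\mu$, set $\psi_t=\psi_t^\circ$. Otherwise call $t$ exceptional, and obtain $\psi_t$ by rounding the entries of $c_t/\|c_t\|$ toward zero to multiples of $n^{-3}$. At an exceptional step, $\|c_t\|-\langle c_t,\psi_t\rangle\le Rn^{-3}\le\mu/2$. In both cases,
$$\big\|c_t-\|c_t\|\psi_t\big\|^2\le2\|c_t\|\big(\|c_t\|-\langle c_t,\psi_t\rangle\big)\le2\mu\|c_t\|.$$

To count the exceptional steps, let $q_\tau(v)=(q^{s_h}_\tau(v))_{h\le R}$ and consider $\sum_{v\le\tau}\langle q_\tau(v),\psi_v\rangle$. This quantity starts at zero and never exceeds $R$. Since $q_{t-1}(v)=q_t(v)+\alpha_{t,v}c_t$ for $v<t$, its change at step $t$ is $\langle c_t,\psi_t-\psi_t^\circ\rangle$. The change is zero at ordinary steps and at least $\mu/2$ at exceptional ones. ∎

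### A.3 Theorem 2 (Selection Budget)

*Proof.* **Step 1: Sparse scores.** Put $W=\lceil n^\gamma\rceil$ and $D=\lceil n^{8\gamma}\rceil$. For each score, draw $D$ independent terms. Each is $\operatorname{sign}(A_{v,s})\,x_vp^s$ with probability $|A_{v,s}|/W$, and zero with the remaining probability. Replace the score by $W/D$ times their sum.

The values, hypothetical values and slopes of each term lie in $[-1,1]$. By Hoeffding's and Markov's inequalities, some outcome has both of these properties:

- Every value, hypothetical value and slope changes by at most $n^{-2\gamma}$.
- The difference of the two scores has energy at most $2(W^2/D)E_{\ell,i}$.

For (a), add one to the sampled score to restore safety. Each logarithm changes by $O(1)$, which $T'$ absorbs. For (b), use the safe scores $1+p^s$ with $s$ attaining $E_{\ell,i}$, which need no sampling. For (c), the sampling errors cost $O(T'/\lambda)$ by (b), whose proof does not use (c).

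We may therefore assume that each score is a sum of at most $D+1$ terms $A_hx_{v_h}p^{s_h}$, with coefficients in $D^{-1}\mathbb Z$ and weight at most $2W$. In (c), the slopes are now at most $3/(2\lambda)$.

**Step 2: One scalar per step.** Over all blocks there are $R\le n^{10\gamma}$ terms with $s_h\ne0$. Apply Theorem 1 to their indices with $\mu=n^{-3/4}$. Put $\beta_t=\|c_t\|$ and $\zeta_t=c_t-\beta_t\psi_t$. When $(j,t)$ belongs to a block, define
$$\phi_t(j)=\sum_{h\text{ in the block}}A_h\,x_{v_h}(j)\,\psi_{t,h},$$
and otherwise put $\phi_t(j)=0$.

A decoder can compute $\phi_t$ from the history, the pairs $(A_h,v_h)$, and the exceptional steps with their vectors. This takes $O(R^2n^{3/4}\log n)=o(a)$ bits.

Call
$$\theta_t(j)-\beta_t\phi_t(j)=\sum_hA_hx_{v_h}(j)\zeta_{t,h}$$
the *residual slope*. We have $|\zeta_{t,h}|\le n^{-0.37}$. By (4) and Cauchy–Schwarz, summing over the stage,
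$$\sum_t\zeta_{t,h}^2\sigma_t^2\le2\mu\sum_{h'}\sum_t|c_t^{s_{h'}}|\sigma_t^2\le2\mu R\sqrt{2n\cdot Tn}\le n^{0.71}.$$
The residual slopes are thus at most $n^{-0.3}$, and their total energy is at most $n^{0.72}$.

Now take any $N$ time intervals $I$, each attached to a coordinate $j_I$ and contained in one of its periods. Require intervals attached to the same coordinate to be disjoint. Then
$$\sum_I\Big|\sum_{t\in I}\big(\theta_t(j_I)-\beta_t\phi_t(j_I)\big)g_t(j_I)\Big|\le n^{0.83}+Nn^{-0.05}. \tag{8}$$
To see this, fix $h$ and apply Lemma 4 with scalars $n^{0.1}\zeta_{t,h}$. As directions, use the indicators of the intervals in the block of $h$, with signs that make each interval's sum nonnegative. These take $O((N+1)\log n)$ bits to describe. The sum of absolute values for this $h$ is then $O(n^{0.81}+Nn^{-0.1}\log n)$. Summing with the weights $|A_h|$, whose total is at most $n^{3\gamma}$, proves (8).

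**Step 3: Part (c).** Add one advice bit for each block and each of its coordinates, giving the sign of $\sum_t\beta_t\phi_t(j)g_t(j)$ over the period. Apply Lemma 4 to the correspondingly signed vectors $\phi_t$, with scalars $\lambda\beta_t$, and divide by $\lambda$. The residual energy and (8), with $N=a(k+1)$, contribute $O(T'/\lambda)$. This proves (c).

**Step 4: A decoder for safe scores.** We will choose a large constant $Z_0$, and then a small constant $\eta\le1/8$. Put $\chi(y)=\sqrt{1+y^2}-1$. This function is even, convex and comparable to $\min(y^2,|y|)$. For $r\ge1$ it satisfies $r\chi(y)\le\chi(ry)\le r^2\chi(y)$.

For each block and each of its coordinates $j$, the decoder divides the period into *phases*. A phase has:

- a scale $M\ge1$, which is at least $V(j)$ at the start of the phase;
- a capital $U$, initially $2$;
- a counter $H$, initially $0$.

Write $Z=e^H\sqrt{U/2}$. When a phase ends, the advice gives the least integer $\kappa\ge0$ such that $2^\kappa M$ is at least the current value of $V(j)$. The next phase has scale $2^\kappa M$.

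To set the first scale, note that $V_{\tau^-}$ is a linear combination of products $x_vx_{v'}$ with $v,v'\le\tau^-$ and weight at most $2W$. Sampling $D$ products as in Step 1 approximates it within one at every coordinate. With $o(a)$ further bits in total, the decoder therefore obtains first scales in $[V_{\tau^-}(j)+1,\,V_{\tau^-}(j)+3]$.

The decoder skips a step if $\sum_j\phi_t(j)^2\sigma_t(j)^2=0$. Otherwise it acts as follows, where $M_j$ is the current scale of coordinate $j$.

1. Put $o_j=\max_{x=\pm1}\{-\phi_t(j)(x-m_t(j))\}/M_j$. Let $d$ be the largest number such that
$$\sum_j\mathbb E_t\,\chi\big(d\phi_t(j)g_t(j)/M_j\big)\le1\qquad\text{and}\qquad d\max_jo_j\le1 .$$
Read $N_t=\lfloor\beta_t/(\eta d)\rfloor+1$ from the advice.
2. Every phase with $U-N_t\eta d\,o_j<1/2$ *fails* and is replaced by a new phase. Update $M_j$ and $o_j$, but keep $d$. If a new phase would also fail, the advice is malformed.
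3. Read one bit selecting $\hat\beta\in\{(N_t-1)\eta d,\ N_t\eta d\}$. Put
$$y_{t,j}=d\phi_t(j)g_t(j)/M_j,\qquad U'=U+(\hat\beta/d)\,y_{t,j}.$$
Add $H_{t,j}=-\log\mathbb E_t\sqrt{U'/U}$ to $H$, and replace $U$ by $U'$.
4. A phase *succeeds* if $Z\ge Z_0$. Otherwise it is *interrupted* if $\eta|y_{t,j}|>1$. In either case it ends. It also ends when its period does.

Rule 2 guarantees $U'\ge1/2$ for every outcome, and Jensen's inequality gives $H_{t,j}\ge0$. Thus $Z\ge1/2$ always, and a running phase has $1/2\le U\le2Z_0^2$. Both the running counter and each increment $H_{t,j}$ are at most $\log(2Z_0)$. Every phase therefore ends with $H\le2\log(2Z_0)$. Since $\mathbb E_tU'=U$,
$$H_{t,j}\ge\tfrac12\,\mathbb E_t\big(\sqrt{U'/U}-1\big)^2\ge c(Z_0)\,\mathbb E_t\,\chi(U'-U) \tag{9}$$
for a constant $c(Z_0)>0$.

We apply Lemma 3 twice, with the factors
$$\bigg(\frac{\sqrt{U'/U}}{\mathbb E_t\sqrt{U'/U}}\bigg)^{1/2}\qquad\text{and}\qquad\bigg(\frac{1+\chi(y_{t,j})}{1+\mathbb E_t\chi(y_{t,j})}\bigg)^{1/2}.$$
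Let $\Sigma_Z$ be the sum of the final values of $\log_+Z$ over all phases, and let $\Sigma_y=\sum_{t,j}\log(1+y_{t,j}^2)$. Let $N$ count all phases and $N_0$ the unsuccessful ones.

The first factors multiply to $\sqrt Z$ over a phase. For the second factors, rule 2 only raises scales, so $\sum_j\mathbb E_t\chi(y_{t,j})\le1$. With advice of length $\mathsf b$, we get
$$\Sigma_Z+\Sigma_y\lesssim\mathsf b+N_0+T+\log n. \tag{10}$$

**Step 5: Few phases are unsuccessful.** During a phase,
$$U=2+\frac{V(j)-V_{\rm start}(j)}M+e'+e''. \tag{11}$$
Here $e''$ is minus the accumulated residual increment, divided by $M$. The term $e'$ is the sum of the rounding errors $(\hat\beta-\beta_t)y_{t,j}/d$ over steps with $\eta|y_{t,j}|\le1$. Any other step ends the phase and adds to (11) one last error of size at most $|y_{t,j}|$.

The two choices of $\hat\beta$ lie on opposite sides of $\beta_t$. We choose the advice bit so that the cross term in the change of $\sum_j(e'_j)^2$ is nonpositive. The sum of the final values of $(e')^2$ is then at most
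$$\sum_{t,j}\min(\eta^2y_{t,j}^2,1)\le\frac{\Sigma_y}{\log(1+\eta^{-2})}.$$
The same quantity bounds the number of interruptions.

Safety and the bound on residual slopes give $\beta_to_j\le V_{t-1}(j)/M_j+2n^{-0.3}$. Also, $N_t\eta d\,o_j\le\beta_to_j+\eta$, while (11) gives $U\ge1+V_{t-1}(j)/M_j+e'+e''$. A phase can therefore fail only if $e'+e''\le-1/4$. In particular, a new phase never fails, so our advice is well formed.

Put
$$F=\frac{\Sigma_y}{\log(1+\eta^{-2})}+Nn^{-0.05}+a(k+1),\qquad\Gamma=\Sigma_Z+\Sigma_y+F+T.$$
Applying (8) to the phases bounds $\sum|e''|$. Each failure has $|e'|\ge1/8$ or $|e''|\ge1/8$, and at most $a(k+1)$ phases end because their period does. Hence
$$\sum(e')^2+\sum|e''|+N_0\lesssim F,\qquad N\lesssim\frac{\Gamma}{\log Z_0}+F\lesssim\Gamma. \tag{12}$$

**Step 6: The advice is short.** By (11) and $U\le2Z^2$, each phase has
$$\kappa\lesssim1+\log_+Z+(e')^2+|e''|+\log(1+y_{\rm last}^2),$$
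where the last term is needed only if its final step has $\eta|y_{\rm last}|>1$. Thus $\sum\kappa\lesssim\Gamma$. The sum over failed phases alone is $O(F\log Z_0)$.

Let $r_t\ge1$ be the largest factor by which rule 2 raises a scale at step $t$. One of the two constraints defining $d$ is tight for the old scales.

- If the second is tight, then $N_t\eta\le2Z_0^2r_t$, because every phase passes the test in rule 2 after the replacements.
- If the first is tight and $(N_t-1)\eta\ge1$, the scaling inequalities for $\chi$ give $(N_t-1)\eta\le r_t^2\sum_j\mathbb E_t\chi(U_j'-U_j)$.

By (9), in every case
$$N_t\le C(Z_0,\eta)\,r_t^2\Big(1+\sum_jH_{t,j}\Big).$$

Encode each integer $m\ge0$ by a prefix code of length $O(\log(2+m))$. We have $\sum_t\log r_t\lesssim F\log Z_0$ and $\sum_{t,j}H_{t,j}\lesssim N\log Z_0$. Concavity of the logarithm gives
$$\mathsf b\lesssim N\log\Big(2+\frac\Gamma N\Big)+T\log\Big(2+\frac\Gamma T\Big)+F\log Z_0+C(Z_0,\eta)\,T .$$
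For $x\lesssim\Gamma$, we have $x\log(2+\Gamma/x)\lesssim\sqrt{x\Gamma}$. Substituting into (10) and using (12),
$$\Gamma\lesssim\frac{\Gamma}{\sqrt{\log Z_0}}+\sqrt{(F+T)\Gamma}+F\log Z_0+C(Z_0,\eta)\,T,$$
where the implied constant is absolute.

Choose $Z_0$ large enough to absorb the first term. This leaves $\Gamma\le C(Z_0)F+C(Z_0,\eta)T$. On the other hand,
$$F\le\frac{\Gamma}{\log(1+\eta^{-2})}+O(n^{-0.05}\Gamma)+a(k+1).$$
Since $\Gamma$ is finite, a small enough constant $\eta$ gives $\Gamma\lesssim T'$.

**Step 7: Parts (a) and (b).** For each block and coordinate, $1+V_{\tau^+}(j)\lesssim(1+V_{\tau^-}(j))\prod2^\kappa$, where the product runs over its phases. Since $\sum\kappa\lesssim T'$, this proves (a).

For the scores $1+p^s$, all scales and all values $|\beta_t\phi_t(j)|$ are $O(1)$. Using $0\le\beta_t\le\hat\beta+d$ and (9),
$$\beta_t^2\phi_t(j)^2\sigma_t(j)^2\lesssim\mathbb E_t\,\chi\big(\beta_t\phi_t(j)g_t(j)/M_j\big)\lesssim H_{t,j}+\mathbb E_t\chi(y_{t,j}).$$
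The right side sums to $O(N+T)=O(T')$. Adding the residual energy proves (b). ∎

### A.4 Ancestral Walks

In this subsection and the next, the run is fixed. Probabilities and expectations refer only to auxiliary randomness.

**Lemma 5.** *Fix a query index $u$, and let $\varepsilon_t=\operatorname{sign}(c^u_t)$. There is a Markov chain that starts at $u$, moves to smaller indices until it is killed, and visits each $t$ with probability $|c^u_t|$. For a reachable index $s$, let $\rho^s_t$ be the probability of visiting $t$ when started at $s$. Then:*

*(i) The numbers $\varepsilon_t\rho^s_t$ are the loadings of a combination of weight at most two.*

*(ii) For every $\tau$, the numbers $\varepsilon_sc^s_t-\varepsilon_t\rho^s_t$ with $t>\tau$ are loadings of a combination whose weight is at most the probability, starting at $s$, of being killed at an index above $\tau$.*

*Proof.* For $v<u$, we have $c^u_v=\sum_{t>v}c^u_t\alpha_{t,v}$. If $c^u_v\ne0$, let $C_v$ be the total absolute value of the terms that have the sign of $c^u_v$. Thus $C_v\ge|c^u_v|$.

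For those terms, give the move $t\to v$ probability $P(t,v)=|\alpha_{t,v}||c^u_v|/C_v$. Give all other moves probability zero, and kill the chain at $t$ with the remaining probability. Downward induction gives the visit probabilities.

For reachable $t$, we have the formal identity
$$\varepsilon_tx_t=\varepsilon_tg_t+\sum_vP(t,v)\,\varepsilon_vx_v+\mathsf r_t,$$
where $\mathsf r_t$ is a combination of earlier queries of weight at most $1-\sum_vP(t,v)$. Iterating,
$$\varepsilon_sx_s=\sum_t\rho^s_t\varepsilon_tg_t+\sum_t\rho^s_t\mathsf r_t.$$
This proves (i). It also proves (ii), since $\mathsf r_t$ has no loadings above $\tau$ when $t\le\tau$. ∎

A combination of weight $W$ has forecasts in $[-W,W]^n$. For $\tau\le\tau'$, part (ii) therefore gives
$$\Big|\varepsilon_s\big(p^s_{\tau'}(j)-p^s_\tau(j)\big)-\sum_{\tau<t\le\tau'}\rho^s_t\varepsilon_tg_t(j)\Big|\le2\Pr\nolimits_s(\text{killed above }\tau). \tag{13}$$

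Let $X,X^1,X^2,\dots$ be independent copies of the chain. Given an interval $P$ and an integer $K\ge1$, let $S$ be the largest index in $P$ visited both by $X$ and by one of $X^1,\dots,X^K$.

If there is no such index, then every expression depending on $S$ is taken to be zero, and every visit counts as occurring before $S$. For $t\in P$, let $b_t$ be the probability that $X$ visits $t$ strictly before $S$.

**Lemma 6.** *For every $t$, we have $\mathbb E(\rho^S_t)^2\le K(c^u_t)^2$. There are weights $\vartheta_s\ge0$ with total at most $1/K$ such that, for all $t\in P$,*
$$b_t\le1/K,\qquad b_t^2\le\sum_s\vartheta_s(\rho^s_t)^2 .$$

*Proof.* If $S=s$, then $s$ is the largest common index in $P$ of $X$ and $X^i$ for some $i\le K$. From there, these two chains continue independently. Summing over $s$ and $i$ gives
$$\mathbb E(\rho^S_t)^2\le K\Pr(X\text{ and }X^1\text{ both visit }t)=K(c^u_t)^2.$$
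Also, $b_t\le|c^u_t|(1-|c^u_t|)^K\le1/K$.

Take one more copy $X'$. Condition on $X^1,\dots,X^K$ and apply Jensen's inequality. This shows that $b_t^2$ is at most the probability that $X$ and $X'$ both visit $t$, with $X$ doing so before $S$.

Let $\vartheta_s$ be the probability that $s$ is the largest common index of $X$ and $X'$ in $P$, and that $X$ reaches $s$ before $S$. The Markov property gives the claimed bound on $b_t^2$. Finally, $\sum_s\vartheta_s$ is the probability that $X'$ is strictly the first of $K+1$ exchangeable chains to meet $X$ in $P$. This is at most $1/(K+1)$. ∎

### A.5 Theorem 3 (Cost of a Stage)

*Proof.* Fix a run with a short stage in which Lemma 2 and Theorem 2 hold. We show that $T\gtrsim a\log n$. Put
$$\omega=\lceil(\log n)^{1/6}\rceil,\qquad K_d=\omega^{4(d+1)}\quad(0\le d\le k).$$
Since $k\asymp\log n/\log\log n$, we have $\omega^5=o(k)$, $\log n=o(k\omega^2)$ and $k\log\omega\asymp\log n$. Also, $\omega^{10}=o(B)$ and $K_k\le n^\gamma$.

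For each $1\le r\le k$, choose a uniform integer $\Delta_r\in(B^r/2,B^r]$. Independently, choose a uniform $\ell<L$ and a uniform $j\in J_\ell$. Write $\langle\cdot\rangle$ for the average over these choices. Each application of Theorem 2 below is made for fixed offsets $\Delta_1,\dots,\Delta_k$ and then averaged.

For given $\ell$ and $r$, set
$$u=\tau_{\ell+\Delta_r},\qquad u^-=\tau_{\ell+\Delta_r-B^{r-1}} .$$
The query $x_u$ is correct on $J_\ell$. Let $P_i=\Pi_{\ell,i}$ for $i<r$, and let $P_r$ be $\Pi_{\ell,r}$ cut off at $u^-$. These intervals partition $(\tau_\ell,u^-]$.

**Step 1: The forecast must rise before time $u^-$.** Fix $r$, and group the pairs $(\ell,\Delta_r)$ by $\ell'=\ell+\Delta_r$. The times $u$ and $u^-$ depend only on $\ell'$. The batches in a group are consecutive, and we call their union $J(\ell')$. Then
$$\big\langle x_u(j)-p^u_{u^-}(j)\big\rangle=\frac2{aB^r}\sum_{\ell'}\sum_{u^-<t\le u}c^u_t\sum_{j\in J(\ell')}g_t(j).$$
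There are at most $B^{r-1}T$ pairs $(\ell',t)$. Since $(u^-,u]\subseteq\Pi_{\ell,r}$, Theorem 2(b) gives
$$\sum_{\ell',t}(c^u_t)^2\sum_{j\in J(\ell')}\sigma_t(j)^2\le B^r\sum_\ell E_{\ell,r}\lesssim B^ra\log n .$$
By (7) and Cauchy–Schwarz, the average above is $O(B^{-1/2}\log^{3/2}n+B^{-1}\log^2n)=o(1)$. Together with (5) and $x_u(j)=1$, this shows that, uniformly in $r$,
$$\big\langle p^u_{u^-}(j)-p^u_{\tau_\ell}(j)\big\rangle=1-o(1). \tag{14}$$

**Step 2: Most periods have little variance.** Use the chain of Lemma 5 for $u$. Give each step $t$ of the stage the mass
$$(c^u_t)^2\sigma_t^2/n+\Pr(X\text{ is killed at }t).$$
By (4), the total mass is at most three. Let $\nu_{r,i}$ be the mass of $P_0\cup\dots\cup P_i$. We claim that
$$\sum_r\langle\nu_{r,r}\rangle\le6,\qquad\langle\nu_{r,r-d}\rangle\le12B^{-d}\quad(1\le d\le r). \tag{15}$$

For the first bound, $\ell'=\ell+\Delta_r$ takes at most $2L$ values, each with probability at most $1/L$. For fixed $\ell'$, the interval $(\tau_\ell,u^-]$ lies in $(\tau_{\ell'-B^r},\tau_{\ell'-B^{r-1}}]$, with negative subscripts read as zero. These intervals are disjoint as $r$ varies, and the masses depend only on $\ell'$.

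For the second bound, each pair $(\ell,\ell')$ has probability at most $2/(LB^r)$. For fixed $\ell'$, each step lies in at most $B^{r-d}$ of the intervals $(\tau_\ell,\tau_{\ell+B^{r-d}}]$.

**Step 3: Splitting the increments.** For $0\le i\le r$, let $S_i$ be the meeting index of Lemma 6 for the interval $P_i$ with $K=K_{r-i}$. The same chain $X$ is used for every $i$. With $t_i$ denoting the left endpoint of $P_i$, define
$$Y^\circ_{r,i}=\mathbb E\big[1-p^{S_i}_{t_i}(j)^2\big],\qquad Y_{r,i}=\mathbb E\big|x_{S_i}(j)-p^{S_i}_{t_i}(j)\big|,\qquad I_{r,i}=\mathbb E\big[1-p^{S_i}_{\tau_\ell}(j)^2\big].$$
As agreed, each integrand is zero when $S_i$ does not exist.

Since $|x-p|=1-px$ for $x=\pm1$ and $|p|\le1$, the numbers $Y^\circ_{r,i}$ and $Y_{r,i}$ are the initial and final values of
$$\tau\longmapsto\mathbb E\big[1-p^{S_i}_{t_i}(j)\,p^{S_i}_\tau(j)\big]. \tag{16}$$
This is a score of weight at most two on block $(\ell,i)$. It is safe, because the hypothetical values of a forecast lie in $[-1,1]$.

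Apply (6), and split $c^{S_i}_t$ using Lemma 5(ii). Lemma 6 bounds the part involving $\rho^{S_i}_t$, and (4) bounds the remainder. This gives
$$\frac1w\sum_{j\in J_\ell}I_{r,i}\lesssim K_{r-i}\,\nu_{r,i}+\delta. \tag{17}$$

Put $\xi_i=\varepsilon_{S_i}p^{S_i}_{\tau_\ell}(j)$ for $i\le r$, and $\xi_{r+1}=1$. For $0\le h<i\le r+1$, define
$$Q_{r,i,h}=\sum_{t\in P_h}\mathbb E\big[\xi_i\,\mathbf 1\{X\text{ visits }t\text{ before }S_h\}\big]\,\varepsilon_tg_t(j).$$
The chain determines $\xi_i$ before it enters $P_h$. By the Markov property, its visits to $t\in P_h$ at or after $S_h$ contribute $\mathbb E[\xi_i\rho^{S_h}_t]$. Since $|\xi_i|\le1$, equation (13) yields
$$\Big|\sum_{t\in P_h}\mathbb E\big[\xi_i\mathbf 1\{X\text{ visits }t\}\big]\varepsilon_tg_t(j)\Big|\le|Q_{r,i,h}|+Y_{r,h}+2\Pr(X\text{ is killed in }P_h). \tag{18}$$

Taking $i=r+1$ and summing over $h$,
$$p^u_{u^-}(j)-p^u_{\tau_\ell}(j)\le\sum_{h\le r}\big(|Q_{r,r+1,h}|+Y_{r,h}\big)+2\nu_{r,r}. \tag{19}$$

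For $i\le r$, use the following inequality, valid for $p,p'\in[-1,1]$:
$$1-p^2\le2(1-p'p)=2(1-p'^2)-2p'(p-p').$$
Take $p=p^{S_i}_{t_i}(j)$ and $p'=p^{S_i}_{\tau_\ell}(j)$. For $t\le t_i$, we have $\mathbb E[\xi_i\rho_t^{S_i}]=\mathbb E[\xi_i\mathbf 1\{X\text{ visits }t\}]$. Hence (13) and (18) give
$$Y^\circ_{r,i}\le2I_{r,i}+8\nu_{r,i}+2\sum_{h<i}\big(|Q_{r,i,h}|+Y_{r,h}\big). \tag{20}$$

**Step 4: The terms $Q$ are small.** For $i\le r$, the coefficient of $g_t(j)$ in $Q_{r,i,h}$ is
$$\mathbb E[\xi_i\varepsilon_t\rho^{S_i}_t]-\mathbb E[\xi_i\varepsilon_t\rho^{S_h}_t].$$
For $i=r+1$, the first term is replaced by the loading of the combination $p^u_{u^-}$. By Lemma 5(i), $Q_{r,i,h}$ is therefore the total increment of a score of weight at most four on block $(\ell,h)$.

Its slopes are bounded by the numbers $b_t$ of Lemma 6, and so by $1/K_{r-h}$. By Lemmas 5(i) and 6, its energy is at most $4E_{\ell,h}/K_{r-h}$.

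Fix $-1\le d<d'\le k$. As $\ell$ and $r$ vary, the scores for $Q_{r,r-d,r-d'}$ occupy distinct blocks. Parts (b) and (c) of Theorem 2, with $\lambda=\sqrt{K_{d'}}$, give
$$\sum_{r}\big\langle|Q_{r,r-d,r-d'}|\big\rangle\lesssim\omega^{-2(d'+1)}\log n. \tag{21}$$

Now choose $r$ uniformly from $\{1,\dots,k\}$ as well. The left side of (19) is at most two. By (14), it is thus at least $1/2$ with probability at least $1/3-o(1)$. By (15) and (21), the terms $Q$ and $\nu$ in (19) have total mean $O((\omega^{-2}\log n+1)/k)=o(1)$. Consequently,
$$\sum_{h\le r}Y_{r,h}\ge\frac14\qquad\text{with probability at least }\frac14. \tag{22}$$

**Step 5: Adding the scales.** For $0\le i\le k$, put
$$\Phi_i=\sum_{r=\max(i,1)}^k\omega^{r-i+1}Y_{r,i},$$
and define $\Phi_i^\circ$ in the same way from $Y^\circ_{r,i}$. By (16), these are the final and initial values of a safe score on block $(\ell,i)$, of weight at most $4\omega^{k+1}\le n^\gamma$.

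Let $G_i=\max\{1,(1+\Phi_i)/(1+\Phi_i^\circ)\}$. Theorem 2(a) gives
$$\sum_i\langle\log G_i\rangle\lesssim T/a+k. \tag{23}$$

Multiplying (20) by $\omega^{r-i+1}$ and summing over $r$,
$$\Phi_i^\circ\le\mathrm{Err}_i+2\sum_{h<i}\omega^{-(i-h)}\Phi_h, \tag{24}$$
where $\mathrm{Err}_i\ge0$ collects the terms $I$, $\nu$ and $Q$. By (15), (17) and (21),
$$\sum_i\langle\mathrm{Err}_i\rangle\lesssim\omega^5+k\sum_{d\ge1}\omega^{5(d+1)}B^{-d}+k\delta\omega^{k+1}+\log n\sum_{d\ge0}\omega^{-d-3}=o(k). \tag{25}$$

Set $\Psi_{-1}=1$ and $\Psi_i=\max\{1,\Phi_i,4\Psi_{i-1}/\omega\}$. Then $\Phi_h\le(\omega/4)^{i-h}\Psi_i$ for $h\le i$. Summing a geometric series in (24) gives $\Phi_i^\circ\le\mathrm{Err}_i+4\Psi_{i-1}/\omega$. It follows that
$$\Psi_i\le G_i\,(2+\mathrm{Err}_i)\,\max\{1,4\Psi_{i-1}/\omega\}.$$
Take logarithms, and use $\log\max\{1,4\Psi/\omega\}=\log\Psi-\log\min\{\Psi,\omega/4\}$. Summing over $i$ telescopes and gives
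$$\sum_{i=0}^k\log\min\{\Psi_i,\omega/4\}\le\sum_{i=0}^k\big(\log G_i+\log(2+\mathrm{Err}_i)\big). \tag{26}$$
By (23) and (25), the right side of (26) has mean $O(T/a+k)$.

For the left side, note that
$$\sum_{h\le r}Y_{r,h}\le\sum_{h\le r}\omega^{-(r-h+1)}\Phi_h\le\frac{4\Psi_r}\omega .$$
By (22), $\Psi_r\ge\omega/16$ with probability at least $1/4$. All terms on the left of (26) are nonnegative, so its mean is at least $(k/4)\log(\omega/16)\gtrsim\log n$.

We conclude that $T/a+k\gtrsim\log n$. Since $k=o(\log n)$, this gives $T\gtrsim a\log n$. ∎

### A.6 Theorem 4 (Binary Complexity of LeadingOnes)

*Proof.* Apply Theorem 3 to the stages with $f=0,2a,4a,\dots$ and $f+2a\le n/2$. There are $\lfloor n/(4a)\rfloor=O(n^{0.1})$ such stages, and they occupy disjoint time intervals.

With probability $1-O(n^{-0.9})$, either the runtime exceeds $n^2$ or every one of these stages has length greater than $ca\log n$. In both cases the runtime is $\Omega(n\log n)$.

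The expected runtime on a uniform instance is therefore $\Omega(n\log n)$, and so is the worst-case expected runtime. Every binary unbiased algorithm is an informed binary algorithm. The matching upper bound is the algorithm of [4], described in Section 6.1. ∎
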